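# Low-Rank Matrix Recovery at the Degrees-of-Freedom Limit from Sparse and Non-Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n_1\times n_2$ matrix of rank $r$ has $d=r(n_1+n_2-r)$ degrees of freedom. Li and Huang showed that scaled gradient descent (ScaledGD) recovers it in logarithmically many iterations from $O(\kappa^2d)$ measurements, where $\kappa$ is the condition number. Their proof needs Gaussian measurement matrices, which are dense and costly to apply. We show that, for every fixed $\gamma>0$, $(1+\gamma)d$ measurements suffice whenever the measurement matrices have independent standardized entries bounded by $\sqrt d/\mathrm{polylog}$. The rank and singular vectors of the target are arbitrary, and the sample size does not depend on $\kappa$. The result covers random signs. It also covers designs in which each entry of the target enters only polylogarithmically many measurements, and the total running time is then $\tilde O(n_1n_2r\log(1/\epsilon))$. The main tool is a comparison theorem for adaptive algorithms: if an algorithm sees a random vector only through noisy linear queries, and no coordinate has much influence, then its exponentially unlikely failures in the Gaussian model remain unlikely.

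## 1. Introduction

### 1.1 Problem setup

Let $X_\star\in\mathbb R^{n_1\times n_2}$ have rank at most $r$, where $n_1\ge n_2\ge r\ge1$. We observe
$$y=\mathcal A(X_\star)+\sigma w,\qquad [\mathcal A(X)]_i=\langle A_i,X\rangle,\quad i=1,\dots,m,\tag{1}$$
where $\sigma\ge0$ and $w$ is standard Gaussian and independent of $\mathcal A$. Put $n=n_1+n_2$ and $d=r(n-r)$.

A recovery method has three costs: measurements, iterations, and work per iteration. Li and Huang [1] sought to make all three small with ScaledGD [2]:
$$L_{t+1}=L_t+\mu M_tR_t(R_t^\top R_t)^{-1},\qquad R_{t+1}=R_t+\mu M_t^\top L_t(L_t^\top L_t)^{-1},\tag{2}$$
where $M_t=\frac1m\mathcal A^*(y-\mathcal A(L_tR_t^\top))$. For Gaussian $A_i$ and $\sigma=0$, they proved linear convergence from a spectral initialization when $m\ge C\kappa^2nr$.

Two gaps remain. First, counting dimensions only requires $m\ge d$. Second, their proof splits each $A_i$ into independent parts along arbitrary rank-one directions, which is a Gaussian property. One application of a Gaussian operator costs $mn_1n_2$ operations, about $n$ times the cost of the rest of an iteration. This suggests the following question.

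*Can every low-rank matrix be recovered at a linear rate from barely more than $d$ measurements, when the measurement matrices are non-Gaussian and sparse enough to apply in nearly linear time?*

### 1.2 Related work

**Optimal order.** Stöger and Zhu [3] obtained a sample size linear in $r$ for factorized gradient descent by introducing virtual sequences. Such bounds are now also known for Riemannian gradient descent [4], ScaledGD [1] and Riemannian Gauss–Newton [5], all with Gaussian designs. Singular value projection [6] needs only a restricted isometry property, and so works with $Cd$ sub-Gaussian measurements. Recent results for other sampling models include [7, 8]. None of these gives the constant one.

**Sharp constants.** Nuclear norm minimization needs about $3d$ Gaussian measurements for square matrices of small relative rank (see [9]). Oymak and Tropp [10] proved that its transition is universal among dense designs with independent entries.

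The closest work is that of Romanov and Gavish [11]. They combined approximate message passing (AMP) with singular value shrinkage, and observed a transition near $d$ for Gaussian, Rademacher and Student entries. They conjectured that the bound $d$ is asymptotically tight. Erba et al. [12] studied Bayes-optimal recovery for Gaussian designs by methods of statistical physics.

**Universality of AMP.** The link between denoising risk and recovery thresholds is due to Donoho, Johnstone and Montanari [13]. State evolution for non-separable denoisers was proved in [14]. The universality theorems [15, 16, 17] concern a fixed number of iterations, so they do not give exact recovery.

| Method | Design | Measurements | Iterations |
|---|---|---|---|
| ScaledGD [2] | sub-Gaussian | $O(r\kappa^2d)$ | $O(\log(1/\epsilon))$ |
| ScaledGD [1] | Gaussian | $O(\kappa^2d)$ | $O(\log(r/\epsilon))$ |
| Nuclear norm [9, 10] | independent, dense | about $3d$ | convex program |
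| This paper | independent, dense or sparse | $(1+\gamma)d$ | $O(\gamma^{-1}\log(n/\epsilon))$ |

*Table 1. Guarantees for square matrices of small relative rank.*

### 1.3 Our contributions

We answer the question affirmatively (Theorem 3.1). The algorithm can run alone, or replace the spectral initialization of ScaledGD (Theorem 3.2). With noise, its error matches that of an oracle that knows the tangent space at $X_\star$, up to a factor $1+\gamma$.

The central step is the passage from Gaussian to general designs. Theorem 3.3 provides it for arbitrary adaptive procedures, with no smoothness or stability assumption. Its proof uses nonlinear filtering, in the spirit of the martingale proofs of entropic central limit theorems [18]. Entropic limit theorems for a fixed linear image of a product measure appear in [19]. Here the linear map may depend on earlier answers.

The Gaussian analysis is an intermediate step. We give it in full, because the comparison needs an exponentially small failure probability for this particular algorithm.

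### 1.4 Notations

We identify matrices with vectors in $\mathbb R^N$, where $N=n_1n_2$. Note that $nr/2\le d\le nr$ and $d\le N\le n^2/4$.

The singular values of $Y$ are $s_1(Y)\ge s_2(Y)\ge\cdots$, padded with zeros. The operator, Frobenius and entrywise maximum norms are $\|Y\|$, $\|Y\|_F$ and $\|Y\|_\infty$, and $\|Y\|_{(r)}^2=\sum_{i\le r}s_i(Y)^2$. For an odd function $f$, the matrix $f(Y)$ is obtained by applying $f$ to the singular values. The orthogonal projection onto $\mathcal U$ is $P_{\mathcal U}$.

The constants $c,C$ are absolute, and $\lesssim$ hides a factor depending only on $\gamma$.

### 1.5 Organization

Section 2 describes the algorithm and Section 3 states the results. Section 4 proves the comparison theorem and the recovery theorem, and Section 5 lists open problems. The remaining proofs are in Appendix A, and the results quoted from the literature are in Appendix B.

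## 2. The algorithm

Fix $\gamma\in(0,1]$ and a confidence parameter $\ell\ge\log n$. Put
$$\delta=\gamma^2/70,\qquad T=\lceil10\gamma^{-1}\log n\rceil,\qquad \bar d=(1+2\delta)d,\qquad \bar m=(1-5\delta)m .$$
Split the measurements, once and for all, into three parts:

- $T$ batches, each made of $\lceil56\ell\rceil$ blocks of $b=\lfloor\delta m/(T\lceil56\ell\rceil)\rfloor$ measurements;
- a calibration set $(\mathcal A_2,y^{(2)})$ of size $m_2=\lfloor\delta m\rfloor$;
- the main set $(\mathcal A_1,y^{(1)})$, made of the remaining $m_1\ge(1-2\delta)m$ measurements.

**Flattening.** The routine $\mathrm{Flat}_t(X,\bar\rho)$ removes the large entries of the error with a median estimator, as in CountSketch [20]. For each entry $j$ and each block $I$ of batch $t$, it computes
$$\frac{\sum_{i\in I}(A_i)_j\,(y_i-\langle A_i,X\rangle)}{\sum_{i\in I}(A_i)_j^2},\qquad\text{with }0/0=0.$$
It takes the median over the blocks, soft-thresholds it at level $4\bar\rho/\sqrt b$, and adds the result to $X_j$.

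**Denoising.** The routine $\mathrm{Den}(Y,\tau)$ divides $Y$ by $\tau\sqrt n$, applies one of the following maps, and multiplies back.

- *Small rank, $r\le\delta^3n$.* Draw a standard Gaussian $\Omega\in\mathbb R^{n_2\times2r}$. Let $\mathcal U$ be the range of $(YY^\top)^qY\Omega$, where $q=\lceil C_\gamma\ell\rceil$ and $C_\gamma$ is large. Return $\varphi(P_{\mathcal U}Y)$, where
$$\varphi(x)=\Big(\sqrt{(x^2-2)_+}-\eta\Big)_+\quad(x\ge0),\qquad\eta=\sqrt\delta/3 .$$
- *Large rank, $r>\delta^3n$.* Put $g(x)=x/(x^2+\eta^2)$, with $\eta=c\delta^4$ and $c$ small. Return $Y-f_Y(Y)$, where
$$f_Y(x)=\frac{n_1-n_2}{n}g(x)+\frac1n\sum_{i\le n_2}\big[g(x-s_i(Y))+g(x+s_i(Y))\big].$$

The first map is a Lipschitz variant of the Gavish–Donoho shrinker [21]. The second is a regularized rotationally invariant estimator [22, 23].

**Algorithm 1.** The input is $\mathcal A,y,r,\sigma$, a positive bound $\rho\ge\|X_\star\|_F$, and a number of epochs $k$. Set $\hat X_0=0$ and $\hat\rho_0=\rho$. All $\Xi_t,\zeta_t,\zeta_t'$ below are fresh standard Gaussian arrays.

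Epoch $i=0,\dots,k-1$ starts from $X_1=\hat X_i+\hat\rho_i\Xi_0$ and $\rho_1=n\hat\rho_i$. For $t=1,\dots,T$ it does the following.

1. Set $\bar\rho_t=(\rho_t^2+\sigma^2)^{1/2}$, $\tau_t=\bar\rho_t/\sqrt{\bar m}$, $\rho_{t+1}=\tau_t\sqrt{\bar d}$ and $\bar X_t=\mathrm{Flat}_t(X_t,\bar\rho_t)$.
2. Form the perturbed residuals
$$z_t=y^{(1)}-\mathcal A_1(\bar X_t)+\sqrt\delta\,\bar\rho_t\zeta_t,\qquad z_t'=y^{(2)}-\mathcal A_2(\bar X_t)+\sqrt\delta\,\bar\rho_t\zeta_t'.$$
3. Let $u_t$ be the normalized component of $z_t$ orthogonal to all $u_j,\hat u_j$ with $j<t$. Obtain $\hat u_t$ by clipping the entries of $u_t$ at $\pm3\sqrt{\log m/m}$.
4. Take the QR factorization of $[z_1',\dots,z_t']$ with positive diagonal. Let $c_t$ be the last column of the triangular factor, divided by $\sqrt{m_1m_2}$. If $\|c_t\|^2>(1-\delta)\tau_t^2$, reset $c_t=0$.
5. With $h_t=[\hat u_1,\dots,\hat u_t]c_t$ and $\theta_t=(\tau_t^2-\|c_t\|^2)^{1/2}$, set
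$$Y_t=\bar X_t+\mathcal A_1^*(h_t)+\theta_t\Xi_t,\qquad X_{t+1}=\mathrm{Den}(Y_t,\tau_t).$$

The epoch returns $\hat X_{i+1}=X_{T+1}$ and $\hat\rho_{i+1}=\rho_{T+1}$.

Steps 3–5 form a gradient step preconditioned by a small triangular matrix. This replaces the Onsager term of AMP. Orthogonalized forms of AMP appear in [24, 25].

## 3. Main result

**Theorem 3.1.** *For every $\gamma\in(0,1]$ there is $c_\gamma>0$ with the following property. Let the entries of $A_1,\dots,A_m$ be independent, with mean $0$, variance $1$ and absolute value at most $K$. Assume*
$$(1+\gamma)d\le m\le n^2,\qquad \ell\ge\log n,\qquad K^2\ell^{12}\le c_\gamma d.\tag{3}$$
*Fix any $X_\star$ of rank at most $r$, and any $\sigma,\rho,k$ as in Algorithm 1. With probability at least $1-ke^{-\ell}$,*
$$\|\hat X_k-X_\star\|_F^2\le n^{-2k}\rho^2+(1+\gamma)\frac{\sigma^2d}{m-d}.\tag{4}$$

**Theorem 3.2.** *In the same setting, let $\sigma=0$, $\operatorname{rank}X_\star=r$ and $k\ge10+\log_n(\rho/s_r(X_\star))$. Let $L_0R_0^\top$ be a best rank-$r$ approximation of $\hat X_k$. Run (2) on the same measurements with $0<\mu\le1/18$. With probability at least $1-(k+1)e^{-\ell}$,*
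$$\|L_tR_t^\top-X_\star\|_F\le(1-\mu\gamma^2/100)^t\,s_r(X_\star)\qquad\text{for all }t\ge0 .$$

**Remark 1 (optimality).** The rank-$r$ matrices form a manifold of dimension $d$, so no method can recover a generic one from $m<d$ measurements. If the tangent space were revealed, (1) would be a regression problem with $d$ unknowns. Its minimax risk is at least $\sigma^2d/(m-d+1)$ for every design with i.i.d. isotropic rows [26]. The noise term in (4) matches this benchmark.

**Remark 2 (running time).** Counting an SVD at its usual cost, an iteration takes $O_\gamma(\mathrm{nnz}(\mathcal A)+n_1n_2r\ell+m\ell)$ operations, where $\mathrm{nnz}$ counts nonzero entries. Take $m\le2d$ and $\ell=10\log n$. Let each entry be $\pm p^{-1/2}$ with probability $p/2$ each and zero otherwise, where $p=\ell^{12}/(c_\gamma d)$. For $\sigma=0$, accuracy $\epsilon\rho$ is then reached in expected time
$$O_\gamma\big(n_1n_2\,(r\log n+\log^{12}n)\log(n/\epsilon)\big).$$
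Up to logarithms, this is the cost of multiplying out $LR^\top$ once.

**Remark 3 (unbounded entries).** Let $a$ have mean $0$ and variance $1$, let $K\ge\sqrt2$, and put $\pi_a=\mathbb E\,a^21_{|a|>K}$. Let $F$ be the union of $\{|a|>K\}$ and an independent event of probability $\pi_a$. Then $\mathbb P(F)\le2\pi_a$ and $v=\mathbb E[a^2\mid F]\le2$. On $F$, replace $a$ by a variable with values $\pm\sqrt v$ and the same conditional mean. The result is standardized and bounded by $K$.

Both theorems therefore hold for unbounded entries, with $2\sum_a\pi_a$ added to the failure probability. This covers sub-exponential entries. For $m\le2d$ it covers entries with bounded ninth moment, by taking $K=d^{0.45}$.

**The comparison theorem.** A *noisy query procedure* for a random vector $\omega\in\mathbb R^D$ has internal randomness independent of $\omega$, and runs for a fixed number of rounds. In round $i$ it chooses a matrix $Q_i$, as any measurable function of its internal randomness and the earlier answers. It then receives
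$$o_i=Q_i\omega+g_i,$$
where $g_i$ is a fresh standard Gaussian vector. The *influence* of coordinate $j$ is $\lambda_j=\sum_i\|Q_i\mathbf e_j\|^2$, where $\mathbf e_j$ is the $j$th basis vector.

**Theorem 3.3.** *Let $\omega$ have independent coordinates of mean $0$ and variance $1$. Suppose that those in a set $J$ are bounded by $K$ and the others are Gaussian. Suppose that on every run*
$$\sum_i\|Q_i\|^2\le R,\qquad\max_{j\in J}\lambda_j\le\lambda,\qquad\sum_{j\in J}\lambda_j\le\Lambda,$$
*where $0<\lambda\le\Lambda$. Let $\ell\ge\log(2D)$ satisfy $72K^2\lambda\ell\le1$. Then every event $E$ determined by the internal randomness and the answers satisfies*
$$\mathbb P(E)\le\exp\big(CR(1+K^2\lambda\Lambda\ell^2)+\ell\big)\,\bar{\mathbb P}(E)+2e^{-\ell},$$
*where $\bar{\mathbb P}$ refers to the same procedure run on a standard Gaussian $\omega$.*

## 4. Proof of the main result

Since $K\ge1$ and $d\le n^2$, taking $c_\gamma$ small in (3) lets us assume that $n$ is large in terms of $\gamma$. It also gives $T\lesssim\ell$, $b\gtrsim m/\ell^2$ and $b\ge32K^2$.

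### 4.1 The main idea of the proof

The proof has three steps.

1. We replace an epoch by a virtual epoch that starts independently of the data. The noise $\Xi_0$ makes this replacement cheap. Adding noise in order to reuse data is an idea from adaptive data analysis [27].
2. For a Gaussian design, the virtual epoch fails with probability $\exp(-\Omega_\gamma(d/\ell))$.
3. The virtual epoch is a noisy query procedure. Flattening and clipping make every influence small. Subspace iteration keeps the total influence of order $m$ rather than $N$, up to logarithms. Theorem 3.3 then loses only a factor $\exp(O_\gamma(K^2\ell^{11}))$.

### 4.2 Proof of Theorem 3.3

Fix the internal randomness, since the conclusion can be averaged over it. Embed the answers in continuous time by
$$dO_t=Q_t\omega\,dt+dW_t,\qquad Q_t=Q_{\lceil t\rceil},\qquad o_i=O_i-O_{i-1},$$
where $W$ is a Brownian motion. Let $\mathcal F_t$ be the filtration of $O$, and put
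$$H_t=\int_0^tQ_u^\top dO_u,\qquad S_t=\int_0^tQ_u^\top Q_u\,du,\qquad M_t=H_t-S_t\omega=\int_0^tQ_u^\top dW_u .$$
We omit the time subscript at the final time.

By Girsanov's theorem, the posterior of $\omega$ is the prior weighted by $\exp(\langle H_t,\omega\rangle-\frac12\omega^\top S_t\omega)$. Let $\hat\omega_t$ be its mean. For the Gaussian prior, the corresponding mean is $\bar\omega_t=(I+S_t)^{-1}H_t$.

**Step 1: the two filters differ by a martingale.** The process $M_t$ is a martingale in the larger filtration generated by $\omega$ and $W$. Hence
$$\varepsilon_t:=(I+S_t)(\hat\omega_t-\bar\omega_t)=\mathbb E[\omega-M_t\mid\mathcal F_t]=\mathbb E[\omega-M\mid\mathcal F_t].$$
Since $S_t\succeq0$, we have $\|\hat\omega_t-\bar\omega_t\|\le\|\varepsilon_t\|$.

Define $\tilde\varepsilon_j=\mathbb E[\omega_j-M_j\mid\mathcal F,(\omega_i)_{i\ne j}]$, where $M_j$ is the $j$th coordinate of $M$. Then $\varepsilon_t=\mathbb E[\tilde\varepsilon\mid\mathcal F_t]$.

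**Step 2: a one-dimensional estimate.** The number $b_j=M_j+\lambda_j\omega_j=H_j-\sum_{i\ne j}S_{ji}\omega_i$ is determined by $\mathcal F$ and $(\omega_i)_{i\ne j}$. Given these, $\omega_j$ has its prior law weighted by $\exp(b_jx-\lambda_jx^2/2)$. If $\mathfrak m_j$ is the mean of this law, then
$$\tilde\varepsilon_j=(1+\lambda_j)\mathfrak m_j-b_j .$$
This vanishes for the Gaussian coordinates.

Let $j\in J$ and suppose $K|b_j|\le1$. Since $K^2\lambda_j\le1$, for $|x|\le K$ we have
$$\exp(b_jx-\lambda_jx^2/2)=1+b_jx+O\big((b_j^2+\lambda_j)x^2\big).$$
Integrate against $1$ and against $x$, using $\mathbb E|\omega_j|^3\le K$. The normalizing constant is at least $e^{-1/2}$ by Jensen's inequality. We obtain
$$|\tilde\varepsilon_j|\le CK(b_j^2+\lambda_j).\tag{5}$$

**Step 3: the numbers $b_j$ are small.** The $j$th coordinate of $M_t$ has total quadratic variation $\lambda_j$, so $\mathbb E\exp(xM_j-x^2\lambda_j/2)=1$ for all $x$. Average over $x\sim N(0,1/\lambda_0)$ with $\lambda_0=\lambda/D$. This gives
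$$\mathbb E\Big[\Big(\frac{\lambda_0}{\lambda_j+\lambda_0}\Big)^{1/2}\exp\frac{M_j^2}{2(\lambda_j+\lambda_0)}\Big]=1.$$
Let $\mathcal G$ be the event that $M_j^2\le9\ell(\lambda_j+\lambda_0)$ for all $j\in J$. By Markov's inequality, $\mathbb P(\mathcal G^c)\le D\sqrt{2D}\,e^{-9\ell/2}$.

On $\mathcal G$ we have $b_j^2\le36\ell(\lambda_j+\lambda_0)\le K^{-2}$. So (5) applies, and
$$\|\tilde\varepsilon\|^2\le a^2:=CK^2\ell^2\lambda\Lambda\qquad\text{on }\mathcal G.$$
Consequently $\|\varepsilon_t\|\le a+\mathbb E[\|\tilde\varepsilon\|1_{\mathcal G^c}\mid\mathcal F_t]$. Also $\mathbb E\|\tilde\varepsilon\|^2\le\sum_{j\in J}\mathbb E(\omega_j-M_j)^2\le2D$. Doob's inequality and Cauchy–Schwarz give
$$\mathbb P\big(\sup_t\|\varepsilon_t\|>a+1\big)\le\sqrt{2D\,\mathbb P(\mathcal G^c)}\le e^{-\ell}.$$

**Step 4: the likelihood ratio.** Under $\mathbb P$, the log-density of $O$ with respect to Wiener measure is $\int\langle Q_t\hat\omega_t,dO_t\rangle-\frac12\int\|Q_t\hat\omega_t\|^2dt$. Under $\bar{\mathbb P}$ the same formula holds with $\bar\omega_t$. Subtracting,
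$$\log\frac{d\mathbb P}{d\bar{\mathbb P}}=\mathcal N+\tfrac12\langle\mathcal N\rangle,\qquad\mathcal N=\int\big\langle Q_t(\hat\omega_t-\bar\omega_t),\,dO_t-Q_t\hat\omega_t\,dt\big\rangle .$$
The integrator is the innovation process, which is a Brownian motion under $\mathbb P$. Thus $\mathbb E\,e^{\mathcal N-\langle\mathcal N\rangle/2}\le1$, and $\mathcal N\le\frac12\langle\mathcal N\rangle+\ell$ with probability at least $1-e^{-\ell}$.

Moreover, $\langle\mathcal N\rangle\le R\sup_t\|\varepsilon_t\|^2$. So outside an event of $\mathbb P$-probability $2e^{-\ell}$, the likelihood ratio is at most $\exp(R(a+1)^2+\ell)$. This proves the theorem. ∎

### 4.3 Virtual sequences

Subspace iteration can fail because of an unlucky $\Omega$, and this is not exponentially unlikely in $d$. We therefore separate such failures by a test that needs only a few products with the input. The test uses $X_\star$ and appears only in the analysis.

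Consider a call of $\mathrm{Den}$ in the small-rank case, with rescaled input $Y$. Let $\mathcal L_0$ and $\mathcal R_0$ be the column and row spaces of $X_\star$, and put
$$\mathcal L_{j+1}=\mathcal L_j+Y\mathcal R_j,\qquad\mathcal R_{j+1}=\mathcal R_j+Y^\top\mathcal L_j.$$
Both $\mathcal L_j$ and $\mathcal R_j$ have dimension at most $(j+1)r$. Given $\beta>0$, the call *passes* if $s_{2r}(P_{\mathcal U}Y)>2$, or if
$$s_i(P_{\mathcal L_q}Y)^2\le s_i(P_{\mathcal U}Y)^2+\beta\qquad\text{for all }i\le2r.\tag{6}$$
In the large-rank case every call passes.

**Lemma 4.1.** *There is $\beta=\beta(\gamma)>0$ such that the following hold for every $\tau>0$.*

*(a) For each fixed input, a call passes with probability at least $1-e^{-5\ell}$.*

*(b) Let $Z$ be standard Gaussian. With probability at least $1-2e^{-\beta^2d/2}$, every passing call $\mathrm{Den}(X_\star+\tau(Z+\Delta),\tau)$ with $\|\Delta\|_{(r)}\le\beta\sqrt d$ returns a matrix within Frobenius distance $\tau\sqrt{\bar d}$ of $X_\star$.*

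The proof is in Appendices A.1 and A.2.

The numbers $\hat\rho_i,\rho_t,\tau_t$ are deterministic. The *virtual epoch* $i$ starts from $X_1=X_\star+\hat\rho_i\Xi_0$. It follows Algorithm 1, with three repairs:

- **(R1)** If a call of $\mathrm{Den}$ does not pass, its output is replaced by $X_\star$.
- **(R2)** If, after this, $\|X_t-X_\star\|_F>\rho_t$, then $X_t$ is replaced by $X_\star$. This applies for $1\le t\le T+1$.
- **(R3)** The matrix $\bar X_t$ is replaced by $X_\star$ unless
$$\|\bar X_t-X_\star\|_F\le\rho_t\quad\text{and}\quad\|\bar X_t-X_\star\|_\infty\le8\bar\rho_t/\sqrt b.\tag{7}$$

Thus (7) always holds in a virtual epoch.

**Lemma 4.2.** *The probability that a virtual epoch uses (R1) or (R3) is at most $2Te^{-5\ell}$.*

*Proof.* For (R1), apply Lemma 4.1(a).

For (R3), note that $E=X_\star-X_t$ is independent of batch $t$, and $\|E\|_F\le\rho_t$. Fix an entry $j$ and a block. By Chebyshev's inequality, the denominator in $\mathrm{Flat}_t$ is below $b/2$ with probability at most $4K^2/b\le1/8$. Otherwise, given the entries $(A_i)_j$, the ratio has mean $E_j$ and variance at most $2\bar\rho_t^2/b$.

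So the ratio misses $E_j$ by more than $4\bar\rho_t/\sqrt b$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-7\ell}$. When it does not, soft thresholding leaves an error of size at most $\min(|E_j|,8\bar\rho_t/\sqrt b)$. A union bound over $t$ and the $N\le e^{2\ell}$ entries finishes the proof. ∎

**Lemma 4.3.** *Let $\omega$ consist of the entries of $\mathcal A_1,\mathcal A_2$, which form the set $J$, and the corresponding entries of $w$. A virtual epoch can be simulated by a noisy query procedure with*
$$R\lesssim\ell^3,\qquad\lambda\lesssim\ell^3/m,\qquad\Lambda\lesssim m\ell^3 .$$

*Proof.* The internal randomness consists of $\Xi_0$, the matrices $\Omega$, and the $T$ batches with their noise. The procedure may use the fixed matrix $X_\star$.

The pair $(z_t,z_t')/(\sqrt\delta\bar\rho_t)$ is the answer to one query $Q$. By (7), $\|Q\|^2\le1/\delta$ and $\|Q\|_F^2\le m/\delta$. The query adds at most $64/(\delta b)\lesssim\ell^2/m$ to each influence in $J$.

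Next consider $Y_t$. In the small-rank case, $\mathrm{Den}$ and the test use $Y_t$ only through $O(q)$ successive block products. Each product is determined by the projection of $Y_t$ onto a subspace of $\mathbb R^N$ chosen from the earlier products. These subspaces together span $O(qnr)$ dimensions. In the large-rank case we read all of $Y_t$ in one round, and $N\lesssim nr$.

Orthogonalize the subspaces in order, and let $\Pi_1,\Pi_2,\dots$ be the resulting projections. Then
$$\Pi_j(Y_t-\bar X_t)/\theta_t=\Pi_j\mathcal A_1^*(h_t)/\theta_t+\Pi_j\Xi_t .$$
Given $\omega$ and the past, $\Pi_j\Xi_t$ is standard Gaussian on the range of $\Pi_j$. After adding independent noise on the complement, this is a noisy query.

By construction, $\theta_t^2\ge\delta\tau_t^2$, $\|h_t\|^2\le T\tau_t^2$ and $\|h_t\|_\infty^2\le9T\tau_t^2\log m/m$. So each of these $O(q)$ queries has squared operator norm $\lesssim\ell$. Since $\sum_j\Pi_j\preceq I$, together they add $\lesssim\ell^2/m$ to each influence. They add $\lesssim\ell\,qnr\lesssim m\ell^2$ to the sum of the influences. Summing over $t\le T$ gives the lemma. ∎

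### 4.4 Error contraction

**Lemma 4.4.** *If $\mathcal A_1$ and $\mathcal A_2$ are replaced by standard Gaussian operators, a virtual epoch uses (R2) with probability at most $\exp(-c_\gamma'd/\ell)$, where $c_\gamma'>0$ depends only on $\gamma$.*

*Proof.* We use Gaussian conditioning [28]. Let
$$G=[\mathcal A_1,w^{(1)},\zeta_1,\dots,\zeta_T],\qquad G'=[\mathcal A_2,w^{(2)},\zeta_1',\dots,\zeta_T'].$$
These are independent standard Gaussian matrices. Put
$$e_t=(X_\star-\bar X_t,\ \sigma,\ \sqrt\delta\,\bar\rho_t\mathbf e_t)\in\mathbb R^{N+1+T}.$$
Then $z_t=Ge_t$ and $z_t'=G'e_t$. By (7), $\|e_t\|^2\le(1+\delta)\bar m\tau_t^2$.

The vectors $e_t$ are linearly independent. Let $P=[p_1,\dots,p_T]$ be their Gram–Schmidt basis, and write $e_t=Pa_t$. Let $U$ and $\hat U$ have columns $u_t$ and $\hat u_t$.

**An exact representation.** Condition on the batches and on all the matrices $\Xi$ and $\Omega$. At step $t$, reveal first $Gp_t$ and $G'p_t$, then $G^\top u_t$, then $G^\top\hat u_t$. These determine $p_{t+1}$. Each revealed quantity is linear in $(G,G')$, with coefficients determined earlier. Hence the orthogonal part of $(G,G')$ stays standard Gaussian. This has three consequences.

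- The matrix $G'P$ is standard Gaussian. Let $B'$ be its triangular QR factor. Before any reset, and after padding with zeros, $c_t=B'a_t/\sqrt{m_1m_2}$.
- Let $\phi_t$ be the component of $Gp_t$ orthogonal to the earlier $u_j,\hat u_j$. Given the past, it is standard Gaussian on a subspace of dimension at least $m_1-2T$. Each earlier $Gp_j$ lies in the span of those vectors, so $u_t=\phi_t/\|\phi_t\|$.
- The vector $G^\top u_t$ is orthogonal to $p_j$ for $j<t$, and has component $\|\phi_t\|$ along $p_t$. On the complement of $p_1,\dots,p_t$ it is a fresh standard Gaussian vector.

Complete this last Gaussian vector with independent $N(0,1)$ components $\Theta_{jt}$ along $p_j$, $j\le t$. We get
$$G^\top U=\Gamma+PB,\qquad B=\operatorname{diag}(\|\phi_t\|)-\Theta,$$
where $\Gamma$ is standard Gaussian and independent of the $\Xi_t$. Let $\Pi$ keep the first $N$ coordinates. Then $\mathbf M=[\Pi\Gamma,\Xi_1,\dots,\Xi_T]$ is a standard Gaussian $N\times2T$ matrix.

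**Concentration.** Put $x^2=c\delta^3\beta^2d/T$ with $c$ small. By (3), $x\ge2T$. With probability at least $1-CTe^{-x^2/2}$,
$$\|B-\sqrt{m_1}I\|\le4x,\qquad\|B'-\sqrt{m_2}I\|\le4x,\qquad\|\mathbf M\|\le2n,$$
$$\max_t\|u_t-\hat u_t\|\le4x/\sqrt m,\qquad\sup_{\|v\|=1}\|\mathcal A_1^*(v)\|_{(r)}\le4\sqrt m .$$
The first line follows from Gaussian concentration, since $B'$ has chi-distributed diagonal entries and independent $N(0,1)$ entries above the diagonal. For the clipping bound, the distance from $\phi_t$ to the cube $[-\sqrt{2\log m},\sqrt{2\log m}]^{m_1}$ is 1-Lipschitz with mean at most $1$, and $\|\phi_t\|\ge\sqrt m/2$. For the last bound, Chevet's inequality shows that the mean is at most $\sqrt m+\sqrt{2nr}\le3\sqrt m$.

Work on this event, and put $\vartheta=4x/\sqrt{m_2}\le\delta/3$. Then
$$\|c_t\|^2\le(1+\vartheta)^2\|e_t\|^2/m_1\le(1-\delta)\tau_t^2,$$
so $c_t$ is never reset. Since $\Pi Pa_t=X_\star-\bar X_t$,
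$$Y_t=X_\star+\big(\Pi\Gamma c_t+\theta_t\Xi_t\big)+\Pi P\Big(\frac{BB'}{\sqrt{m_1m_2}}-I\Big)a_t+\mathcal A_1^*\big((\hat U-U)c_t\big).$$
The second term equals $\tau_t\mathbf Mv_t$ for a unit vector $v_t\in\mathbb R^{2T}$. The third has Frobenius norm at most $3\vartheta\sqrt m\,\tau_t\le17x\delta^{-1/2}\tau_t$. The fourth has $\|\cdot\|_{(r)}$ norm at most $16x\sqrt T\tau_t$.

Fix a $1/(2n)$-net of the unit sphere of $\mathbb R^{2T}$ with at most $(5n)^{2T}$ points. Replacing $v_t$ by a nearest net point $v$ gives
$$Y_t=X_\star+\tau_t(\mathbf Mv+\Delta),\qquad\|\Delta\|_{(r)}\le1+17x\delta^{-1/2}+16x\sqrt T\le\beta\sqrt d .$$
Apply Lemma 4.1(b) to every $t$ and every net point. Outside an event of probability $2T(5n)^{2T}e^{-\beta^2d/2}$, every passing call returns a matrix within $\rho_{t+1}$ of $X_\star$. The other calls are repaired by (R1).

Finally, (R2) is used at $t=1$ only if $\|\Xi_0\|_F>n$, which has probability at most $e^{-d/2}$. Adding the probabilities and using (3) proves the lemma. ∎

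### 4.5 Proof of Theorem 3.1

Apply Theorem 3.3 to the procedure of Lemma 4.3, with $5\ell$ in place of $\ell$. Its hypotheses hold by (3) and because $2D\le n^4$. Together with Lemma 4.4, it gives
$$\mathbb P(\text{(R2) is used})\le\exp\big(O_\gamma(K^2\ell^{11})-c_\gamma'd/\ell\big)+2e^{-5\ell}\le3e^{-5\ell}$$
when $c_\gamma$ is small. By Lemma 4.2, the event $\mathcal B$ that the virtual epoch uses any repair has probability at most $(2T+3)e^{-5\ell}\le e^{-2\ell-1}$.

Now consider the real epoch $i$, and put $V=(\hat X_i-X_\star)/\hat\rho_i$. It coincides with the virtual epoch run with $\Xi_0+V$ in place of $\Xi_0$, provided that this virtual epoch uses no repair. In that case $\|\hat X_{i+1}-X_\star\|_F\le\hat\rho_{i+1}$.

Condition on all the randomness up to the end of this epoch except its $\Xi_0$. This fixes $V$. For every measurable set $S$, a change of measure and Cauchy–Schwarz give
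$$\mathbb P(\Xi_0+V\in S)\le e^{\|V\|_F^2/2}\,\mathbb P(\Xi_0\in S)^{1/2}.$$
Take $S$ to be the section of $\mathcal B$, and average using Jensen's inequality:
$$\mathbb P\big(\|\hat X_i-X_\star\|_F\le\hat\rho_i,\ \|\hat X_{i+1}-X_\star\|_F>\hat\rho_{i+1}\big)\le e^{1/2}\,\mathbb P(\mathcal B)^{1/2}\le e^{-\ell}.$$
Hence $\|\hat X_k-X_\star\|_F\le\hat\rho_k$ with probability at least $1-ke^{-\ell}$.

It remains to bound $\hat\rho_k$. Since $m-d\ge\gamma m/2$,
$$\bar m-\bar d\ge m-d-7\delta m\ge(1-\gamma/5)(m-d).$$
Thus $\bar d/\bar m\le1-0.4\gamma$, and $(\bar d/\bar m)^T\le n^{-4}$. The recursion $\rho_{t+1}^2=(\bar d/\bar m)(\rho_t^2+\sigma^2)$ gives
$$\hat\rho_{i+1}^2\le n^{-2}\hat\rho_i^2+\frac{\sigma^2\bar d}{\bar m-\bar d}.$$
Iterating proves (4), because $(1+2\delta)/((1-\gamma/5)(1-n^{-2}))\le1+\gamma$ for large $n$. ∎

Theorem 3.2 is proved in Appendix A.3.

## 5. Discussions

The degrees-of-freedom limit is attainable at a linear rate for a broad class of designs with independent entries, including very sparse ones. The guarantee is for each fixed target, and it is not uniform over all targets. The constants are far from practical, and no experiments are reported. Several problems remain.

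- **Constant sparsity and heavy tails.** The exponent $12$ in (3) is not optimized. We do not know whether a bounded number of measurements per entry suffices, or whether two finite moments do.
- **Dependent entries.** Step 2 of Section 4.2 treats one entry at a time. Rank-one or Pauli measurements would need a version that treats a whole measurement matrix.
- **Simpler algorithms.** We do not know whether flattening, clipping and added noise are necessary.

## Appendix A. Proofs of supporting lemmas

In A.1 and A.2 we use the rescaled units of $\mathrm{Den}$. Thus $X$ has rank at most $r$, and $Z$ has independent $N(0,1/n)$ entries. Put
$$\alpha=\frac{n_1-n_2}n,\qquad\nu_Y=\frac1n\sum_{i\le n_2}\big(\delta_{s_i(Y)}+\delta_{-s_i(Y)}\big),$$
where $\delta_x$ is a point mass. Let $\mathcal D(Y)=\varphi(Y)$ in the small-rank case, and $\mathcal D(Y)=Y-f_Y(Y)$ in the large-rank case.

### A.1 The risk of the two shrinkers

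**Lemma A.1.** *The map $\mathcal D$ is $L$-Lipschitz in Frobenius norm, with $L$ depending only on $\delta$. For $n\ge n_0(\delta)$,*
$$n\,\mathbb E\|\mathcal D(X+Z)-X\|_F^2\le(1+\delta)d .$$

Write $Y=X+Z$ and $s_i=s_i(Y)$. It suffices to prove the bound along sequences with $n\to\infty$ on which $\alpha$ and $r/n$ converge. The $o(\cdot)$ terms below are uniform in $X$.

*Proof for small rank.* The function $\varphi$ is Lipschitz with constant $L=2/\eta$, and so is $\mathcal D$ by Lemma B.1. Put $\varphi_i=\varphi(s_i)$ and $\psi_i=\sqrt{(s_i^2-2)_+}$. Stein's identity gives
$$n\,\mathbb E\|\mathcal D(Y)-X\|_F^2=n\|X\|_F^2+n\,\mathbb E\sum_i(\varphi_i^2-2\varphi_is_i)+2\,\mathbb E\operatorname{div}\mathcal D .\tag{8}$$

The event $\|Z\|^2\le2+\eta^2/2$ fails with probability exponentially small in $n$, and always $|\operatorname{div}\mathcal D|\le NL$. On this event, Weyl's inequality $s_{r+j}\le s_j(Z)$ shows that $\varphi_i=0$ for $i>r$. The same inequality and Lemma B.1 give
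$$\operatorname{div}\mathcal D\le Lr^2+n\sum_{i\le r,\ \varphi_i>0}\varphi_i\Big(\frac\alpha{s_i}+\int\frac{d\nu_Z(x)}{s_i-x}\Big).$$
The functions $x\mapsto s/(s-x)$ with $s^2\ge2+\eta^2$ are uniformly bounded and Lipschitz on $\{x^2\le2+\eta^2/2\}$. By Lemma B.2, the bracket is therefore at most $s_i-\psi_i+\varepsilon_n/s_i$, where $\varepsilon_n$ is bounded and tends to $0$ in probability.

In (8), the terms with $i>r$ are nonpositive. Also $\varphi_i\le s_i$ and $\varphi_i^2-2\varphi_i\psi_i\le\eta^2+2-s_i^2$. So (8) is at most
$$n\|X\|_F^2-n\,\mathbb E\sum_{i\le r}s_i^2+(2+\eta^2)nr+2Lr^2+o(nr).$$

Let $W$ have $r$ orthonormal columns whose span contains the row space of $X$, and let $P$ project onto the range of $YW$. Then $(I-P)Y=(I-P)Z(I-WW^\top)$, and $Z(I-WW^\top)$ is independent of $P$. Thus $n\,\mathbb E\|(I-P)Y\|_F^2=N-d$, which yields $n\,\mathbb E\sum_{i\le r}s_i^2\ge n\|X\|_F^2+d$.

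Since $nr=d+r^2$, we conclude that (8) is at most
$$d+\eta^2nr+(2+2L)r^2+o(nr).$$
For $r\le\delta^3n$ and large $n$, this is at most $(1+\delta)d$. ∎

*Proof for large rank.* The function $f_Y$ is odd and $\eta^{-2}$-Lipschitz. By Mirsky's inequality, $\sup|f_Y-f_{Y'}|\le2\sqrt{n_2}\|Y-Y'\|_F/(n\eta^2)$. Hence $L=1+2\eta^{-2}$ works.

Write $\nu=\nu_Y$, $f=f_Y$ and $f[x,x']=(f(x)-f(x'))/(x-x')$. The dependence of $f$ on $Y$ changes the divergence in Lemma B.1 by $O(\eta^{-2})$. Stein's identity therefore gives
$$n\,\mathbb E\|\mathcal D(Y)-X\|_F^2=N-\frac{n^2}2\,\mathbb E\,\mathcal Q+O(nL),\qquad\mathcal Q=\iint f[x,x']+2\alpha\int\frac fx-\int f^2.\tag{9}$$
In (9) and in Step 1, all integrals are against $\nu$.

**Step 1: a positive lower bound.** We claim that
$$\mathcal Q\ge\mathcal J(\nu):=\iiint\frac{\eta^4}{\prod_{i=1}^3(a_i^2+\eta^2)}+\alpha^2\int\frac1{x^2+\eta^2},$$
where $a_1=x-x'$, $a_2=x'-x''$ and $a_3=x''-x$.

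Write $f=\alpha g+f_0$ with $f_0=g*\nu$, and expand $\mathcal Q$ in powers of $\alpha$. We use
$$g[u,v]=\frac{\eta^2-uv}{(u^2+\eta^2)(v^2+\eta^2)}.$$

The constant term is
$$\iint f_0[x,x']-\int f_0^2=\iiint\frac{(\eta^2+2a_2a_3)(a_1^2+\eta^2)}{\prod_i(a_i^2+\eta^2)}.$$
Since $a_1+a_2+a_3=0$, the cyclic sum of the numerator is $3\eta^4$. This gives the first term of $\mathcal J$.

The coefficient of $\alpha^2$ is $\int(2g/x-g^2)\ge\int(x^2+\eta^2)^{-1}$.

The coefficient of $\alpha$ is $\iint g[x,x']+2\int(1/x-g)f_0$. Put
$$F=\frac{\eta^2}{(x^2+\eta^2)(x'^2+\eta^2)},\qquad F_1=\big((x+x')^2+\eta^2\big)\big((x-x')^2+\eta^2\big).$$
Because $\nu$ is symmetric, $\iint g[x,x']=\iint F$ and $f_0(x)/x=\int(\eta^2+x^2-x'^2)/F_1$. Dropping $\eta^2$ from this numerator and symmetrizing in $x,x'$,
$$2\int(1/x-g)f_0\ge2\iint\frac{\eta^2(x^2-x'^2)}{(x^2+\eta^2)F_1}=-\iint F\,\frac{(x^2-x'^2)^2}{F_1}\ge-\iint F.$$
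So the coefficient of $\alpha$ is nonnegative, and the claim follows.

**Step 2: comparison with pure noise.** Append a row of pure noise to $Y$. By Mirsky's inequality, this changes $\mathbb E\mathcal J(\nu_Y)$ by $o(1)$. Put $a=n_1+1-n_2\ge1$ and $k=n_2-r$. We show that the enlarged matrix satisfies
$$\mathbb E\mathcal J(\nu_Y)\ge\mathbb E\mathcal J(\nu_{Z'}),\tag{10}$$
where $Z'$ is a $(k+a)\times k$ matrix of $N(0,1/n)$ entries and $\nu_{Z'}$ has mass $1/n$ at each of $\pm s_1(Z'),\dots,\pm s_k(Z')$. This is trivial for $k=0$. Otherwise we use a monotone coupling, of the kind familiar for Dyson Brownian motion and its gaps.

Fix $\epsilon>0$. Let $x_1<\dots<x_{n_2}$ solve (12) from $x_i(0)=s_{n_2+1-i}(X)+i\epsilon$. Let $z_1<\dots<z_k$ solve the same system with $k$ particles from $z_i(0)=2i\epsilon$, driven by the first $k$ of the same Brownian motions. Set $x_0=z_0=0$. The differences
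$$D_i=(z_i-z_{i-1})-(x_i-x_{i-1}),\qquad1\le i\le k,$$
are $C^1$ in time and initially positive.

The drift of $x_1$ is $a/(2x_1)-\sum_{j\ge2}x_1/(x_j^2-x_1^2)$. For $i\ge2$, the drift of $v=x_i-x_{i-1}$ is
$$\frac1v-\frac v2\Bigg[\frac a{x_ix_{i-1}}+\sum_{\substack{j\ge1\\ j\ne i,i-1}}\Big(\frac1{(x_i-x_j)(x_{i-1}-x_j)}+\frac1{(x_i+x_j)(x_{i-1}+x_j)}\Big)\Bigg].$$
Suppose there is a first time at which some $D_i$ vanishes. At that time $|x_j-x_l|\le|z_j-z_l|$ for $0\le j,l\le k$. So each subtracted term is at least as large for $x$ as for $z$. The $x$-system also has additional subtracted terms, from $j>k$, and they are positive. Hence $D_i'>0$ at that time, which is impossible.

Thus $\pm z_i\mapsto\pm x_i$ is always a contraction, and $x_i\le z_i$. The integrands of $\mathcal J$ are positive and decrease with distances, so $\mathcal J$ is at least as large for $x$ as for $z$. Take expectations at time $1/n$ and let $\epsilon\to0$. This proves (10).

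**Step 3: the noise functional.** Let $h=\lim(n-2r)/n$, and let $p$ be the density in Lemma B.2. Then $\mathbb E\mathcal J(\nu_{Z'})\to\mathcal J(p)$.

Substitute $x'=x+\eta u$ and $x''=x+\eta v$. The resulting kernel $[(1+u^2)(1+v^2)(1+(u-v)^2)]^{-1}$ has integral $\pi^2/3$ and a finite first moment. The density $p$ is bounded by $1$, has total variation at most $2$, and satisfies $\alpha^2/x^2\le2$ on its support. It follows that
$$\mathcal J(p)\ge\frac{\pi^2}3\int p^3\,dx+\alpha^2\int\frac p{x^2}\,dx-C\eta=\frac{h^2-\alpha^2}2-C\eta .$$
The equality uses $\pi^2p^3=(2h-x^2-\alpha^2/x^2)p$ and the moments in Lemma B.2.

Finally, $n^2(h^2-\alpha^2)/4=N-d+o(n^2)$. So (9) is at most $d+C\eta n^2+o(n^2)$. Since $d\ge\delta^3n^2/2$ and $\eta=c\delta^4$, the lemma follows. ∎

### A.2 Proof of Lemma 4.1

**Part (a).** This is the per-vector estimate for subspace iteration [29]. We include the proof to obtain the stated probability.

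If $2r\ge n_2$, then $P_{\mathcal U}Y=Y$ almost surely. Otherwise, write $\Omega$ in the right singular basis of $Y$, with top $2r\times2r$ block $\Omega_1$ and remainder $\Omega_2$. The standard bound $\mathbb P(\|\Omega_1^{-1}\|>x)\le C\sqrt r/x$ and a tail bound for $\|\Omega_2\|$ give $\|\Omega_2\Omega_1^{-1}\|\le e^{C\ell}$ with probability at least $1-e^{-5\ell}$.

Let $s_j=s_j(Y)$, with left singular vectors $v_j$. Fix $i\le2r$ with $s_i>0$. The space $\mathcal U$ contains an $i$-dimensional space of vectors $x=\sum_js_j^{2q+1}a_jv_j$ with $a_j=0$ for $i<j\le2r$ and $\|a_{>2r}\|\le e^{C\ell}\|a_{\le i}\|$.

Put $\epsilon=\beta/16$. Splitting the sum below according to whether $s_i^2\le(1+\epsilon)s_j^2$ gives
$$s_i^2\|x\|^2-\|Y^\top x\|^2\le\sum_{j>2r}(s_i^2-s_j^2)s_j^{4q+2}a_j^2\le\big(\epsilon+e^{2C\ell}(1+\epsilon)^{-2q}\big)s_{2r}^2\|x\|^2 .$$
For large $C_\gamma$, the min–max principle gives $s_i^2\le s_i(P_{\mathcal U}Y)^2+2\epsilon s_{2r}^2$.

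If $s_{2r}(P_{\mathcal U}Y)\le2$, the case $i=2r$ shows that $s_{2r}^2\le8$. Then (6) follows, because $s_i(P_{\mathcal L_q}Y)\le s_i$.

**Part (b).** After rescaling, $Y=X+Z+\Delta$ with $\|\Delta\|_{(r)}\le\beta\sqrt r$. With the stated probability, both of the following hold:

- $\sqrt n\,\|\mathcal D(X+Z)-X\|_F\le\sqrt{(1+\delta)d}+L\beta\sqrt d$;
- $Z$ is within Frobenius distance $\beta\sqrt r$ of the set $\{\|\cdot\|\le\sqrt2+\beta\}$.

The first follows from Lemma A.1 and concentration. The second follows from Gaussian isoperimetry, since that set has probability at least $1/2$.

It suffices to show that the output is within $C_\delta\sqrt{\beta r}$ of $\mathcal D(X+Z)$, and then to choose $\beta$ small. In the large-rank case this follows from the Lipschitz property, since $\|\Delta\|_F\le\sqrt{n/r}\,\|\Delta\|_{(r)}$. Assume from now on that the rank is small.

Put $x_0=\sqrt{2+\eta^2}$ and $x_*=(\sqrt2+x_0)/2$, and take $\beta\le(x_*-\sqrt2)/4$. Splitting off the best rank-$r$ approximation of $\Delta$, we can write
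$$Y-X=E_0+E_1,\qquad\|E_0\|\le\sqrt2+2\beta,\qquad\|E_1\|_F\le2\beta\sqrt r .$$
By Weyl's inequality, $s_{2r}(Y)\le x_*<x_0<2$, and the same holds for $X+Z$. Since $\varphi$ vanishes on $[0,x_0]$, both $\varphi(Y)$ and $\varphi(X+Z)$ have rank less than $2r$.

The function $\Phi(Y)=\sum_i\int_0^{s_i(Y)}\varphi$ is convex, and its gradient $\varphi(Y)$ is $L$-Lipschitz. Therefore
$$\|\varphi(Y)-\varphi(Y')\|_F^2\le2L\big[\Phi(Y)-\Phi(Y')-\langle\varphi(Y'),Y-Y'\rangle\big].\tag{11}$$
Take $Y'=X+Z$, and add the inequality with the roles exchanged. Using the rank bound,
$$\|\varphi(Y)-\varphi(X+Z)\|_F\le L\|\Delta\|_{(4r)}\le2L\beta\sqrt r.$$

It remains to compare $\varphi(Y)$ with $\varphi(P_{\mathcal U}Y)$. Let $V\Sigma W^\top$ be the part of the SVD of $Y$ above $x_0$, and put
$$\epsilon_j=\max\big(\|P_{\mathcal L_j}^\perp V\Sigma\|_F,\ \|P_{\mathcal R_j}^\perp W\Sigma\|_F\big).$$
Since $P_{\mathcal L_0}^\perp V\Sigma=P_{\mathcal L_0}^\perp(Y-X)W$, and likewise on the right, $\epsilon_0\le5\sqrt r$. Since $Y\mathcal R_j\subset\mathcal L_{j+1}$,
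$$P_{\mathcal L_{j+1}}^\perp V\Sigma=P_{\mathcal L_{j+1}}^\perp(E_0+E_1)P_{\mathcal R_j}^\perp W.$$
Together with the transposed identity, this gives $\epsilon_{j+1}\le(x_*/x_0)\epsilon_j+2\beta\sqrt r$. Hence $\epsilon_q\le C_\delta\beta\sqrt r$ when $C_\gamma$ is large.

Convexity and $\varphi(x)\le x$ now give
$$\Phi(Y)-\Phi(P_{\mathcal L_q}Y)\le\langle\varphi(Y),P_{\mathcal L_q}^\perp Y\rangle\le\epsilon_q^2.$$
The call passes and $s_{2r}(P_{\mathcal U}Y)\le2$, so (6) holds. It implies $\Phi(P_{\mathcal L_q}Y)\le\Phi(P_{\mathcal U}Y)+\beta r$.

Apply (11) with $Y'=P_{\mathcal U}Y$, for which the inner product vanishes. We get $\|\varphi(Y)-\varphi(P_{\mathcal U}Y)\|_F^2\le2L(\epsilon_q^2+\beta r)$, as required. ∎

### A.3 Proof of Theorem 3.2

Let $\mathcal T$ be the tangent space of the rank-$r$ manifold at $X_\star$, and put $\mathcal H=\frac1mP_{\mathcal T}\mathcal A^*\mathcal AP_{\mathcal T}$. We first show that, with probability at least $1-e^{-\ell}$, the spectrum of $\mathcal H$ on $\mathcal T$ lies in $[\gamma^2/64,9]$.

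Represent $\mathcal A|_{\mathcal T}$ by an $m\times d$ matrix in an orthonormal basis. For a Gaussian design, its singular values lie in $[\gamma\sqrt m/4,2\sqrt m]$ with probability at least $1-2e^{-c\gamma^2m}$.

Stack this matrix on top of $(\gamma\sqrt m/8)I_d$, and apply Lemma B.4 to the Hermitian dilation with $t=4\ell$. The parameters satisfy $v\le\sqrt m$, $v_*\le2$ and $R_0\le K$. By (3), the spectrum is within $\gamma\sqrt m/20$ of its Gaussian counterpart. The stacked block keeps every singular value farther than this from $0$, so each is close to a nonzero Gaussian singular value. Removing the block gives singular values in $[\gamma\sqrt m/8,3\sqrt m]$, as claimed.

Now write $X_t=L_tR_t^\top$, $E_t=X_t-X_\star$ and $s=s_r(X_\star)$. By Theorem 3.1, $\|E_0\|_F\le2n^{-k}\rho\le n^{-9}s$. Let $P_t$ and $P_t'$ project onto the column and row spaces of $X_t$, and define $P_\star,P_\star'$ likewise. As computed in [1], (2) reads
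$$X_{t+1}=X_t+\mu(P_tM_t+M_tP_t')+\mu^2M_tX_t^\dagger M_t .$$
Since the entries of the design are bounded, $\|M_t\|_F\le NK^2\|E_t\|_F\le n^4\|E_t\|_F$.

The map $\mathcal S(M)=P_\star M+MP_\star'$ vanishes on $\mathcal T^\perp$, and its eigenvalues on $\mathcal T$ are in $\{1,2\}$. Put $|E|^2=\langle P_{\mathcal T}E,\mathcal S^{-1}P_{\mathcal T}E\rangle$. In this norm on $\mathcal T$, the map $I-\mu\mathcal S\mathcal H$ is self-adjoint with spectrum in $[0,1-\mu\gamma^2/64]$.

If $\|E_t\|_F\le s/4$, then $X_t$ has rank $r$ and standard perturbation bounds give
$$\|X_t^\dagger\|\le\frac2s,\qquad\|P_t-P_\star\|+\|P_t'-P_\star'\|\le\frac{C\|E_t\|_F}s,\qquad\|P_{\mathcal T}^\perp E_t\|_F\le\frac{C\|E_t\|_F^2}s.$$
Assume inductively that $\|E_t\|_F\le3|E_t|\le3n^{-9}s$, which holds for $t=0$. Then
$$|E_{t+1}|\le\Big(1-\frac{\mu\gamma^2}{64}\Big)|E_t|+\frac{C\mu n^8\|E_t\|_F^2}s\le\Big(1-\frac{\mu\gamma^2}{100}\Big)|E_t|.$$
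Also $\|E_{t+1}\|_F\le Cn^{-5}s$, so the bound on the normal component gives $\|E_{t+1}\|_F\le3|E_{t+1}|$. This closes the induction and proves the theorem. ∎

## Appendix B. Auxiliary lemmas

**Lemma B.1** (see [30] for the divergence). *If $f$ is odd and $L$-Lipschitz, then $Y\mapsto f(Y)$ is $L$-Lipschitz in Frobenius norm. Almost everywhere,*
$$\operatorname{div}f(Y)=\sum_if'(s_i)+(n_1-n_2)\sum_i\frac{f(s_i)}{s_i}+\sum_{i\ne j}\frac{s_if(s_i)-s_jf(s_j)}{s_i^2-s_j^2},$$
*with indices up to $n_2$. The last summand equals $\frac12(f[s_i,s_j]+f[s_i,-s_j])$.*

The Lipschitz statement is the usual one for symmetric matrices, applied to the Hermitian dilation.

**Lemma B.2** (Marchenko–Pastur law). *Let $Z$ be $k_1\times k_2$, $k_1\ge k_2$, with independent $N(0,1/n)$ entries. Suppose $(k_1+k_2)/n\to h\le1$ and $(k_1-k_2)/n\to\alpha$. The measure with mass $1/n$ at each $\pm s_i(Z)$, $i\le k_2$, converges weakly in probability to the density*
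$$p(x)=\frac1\pi\sqrt{(2h-x^2-\alpha^2/x^2)_+}.$$
*This density satisfies*
$$\int p=h-\alpha,\qquad\int x^2p=\frac{h^2-\alpha^2}2,\qquad\int\frac{\alpha^2}{x^2}\,p=\alpha(h-\alpha).$$
*For $h=1$ and $s>\sqrt2$,*
$$\frac\alpha s+\int\frac{p(x)}{s-x}\,dx=s-\sqrt{s^2-2+\alpha^2/s^2}.$$

**Lemma B.3** (Bru [31]). *Let $a\ge1$. Start a $(k+a)\times k$ matrix Brownian motion at a matrix with distinct positive singular values. They stay distinct and positive, and form the unique strong solution of*
$$dx_i=dB_i+\Big(\frac a{2x_i}+\sum_{j\ne i}\frac{x_i}{x_i^2-x_j^2}\Big)dt,\tag{12}$$
*where the $B_i$ are independent standard Brownian motions.*

**Lemma B.4** (Brailovskaya and van Handel [32], spectrum universality). *Let $H=H_0+\sum_iH_i$ be a $D\times D$ self-adjoint matrix, where $H_0$ is deterministic and the $H_i$ are independent and centered, with $\|H_i\|\le R_0$. Put*
$$v^2=\|\mathbb E(H-H_0)^2\|,\qquad v_*^2=\sup_{\|x\|=\|x'\|=1}\mathbb E|\langle x,(H-H_0)x'\rangle|^2.$$
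*Let $\bar H$ be Gaussian with the same mean and covariance. With probability at least $1-De^{-t}$, the Hausdorff distance between the spectra of $H$ and $\bar H$ is at most $C(v_*t^{1/2}+R_0^{1/3}v^{2/3}t^{2/3}+R_0t)$.*

## References

1. Z. Li, M. Huang. Scaled gradient descent for ill-conditioned low-rank matrix recovery with optimal sampling complexity. arXiv:2604.00060.
2. T. Tong, C. Ma, Y. Chi. Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. *J. Mach. Learn. Res.*, 2021.
3. D. Stöger, Y. Zhu. Non-convex matrix sensing: breaking the quadratic rank barrier in the sample complexity. arXiv:2408.13276.
4. J.-F. Cai, T. Wu, R. Xia. Fast non-convex matrix sensing with optimal sample complexity. *UAI*, 2025.
5. X. Wu, J.-F. Cai, Z. Xu, Z. Yang. Rank-optimal sample complexity of Riemannian Gauss–Newton for low-rank matrix recovery. arXiv:2611.01542.
6. P. Jain, R. Meka, I. Dhillon. Guaranteed rank minimization via singular value projection. *NeurIPS*, 2010.
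7. J.-F. Cai, X. Lu, J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048.
8. A. D. McRae. Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements. arXiv:2609.06146.
9. D. Donoho, M. Gavish. Minimax risk of matrix denoising by singular value thresholding. *Ann. Statist.*, 2014.
10. S. Oymak, J. Tropp. Universality laws for randomized dimension reduction, with applications. *Inf. Inference*, 2018.
11. E. Romanov, M. Gavish. Near-optimal matrix recovery from random linear measurements. *Proc. Natl. Acad. Sci.*, 2018; arXiv:1705.09958.
12. V. Erba, E. Troiani, L. Biggio, A. Maillard, L. Zdeborová. Bilinear sequence regression. arXiv:2410.18858.
13. D. Donoho, I. Johnstone, A. Montanari. Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. *IEEE Trans. Inf. Theory*, 2013.
14. R. Berthier, A. Montanari, P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. arXiv:1708.03950.
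15. M. Bayati, M. Lelarge, A. Montanari. Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.*, 2015.
16. W.-K. Chen, W.-K. Lam. Universality of approximate message passing algorithms. *Electron. J. Probab.*, 2021.
17. M. Lovig, T. Wang, Z. Fan. On universality of non-separable approximate message passing algorithms. Preprint, 2025.
18. R. Eldan, D. Mikulincer, A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.*, 2020.
19. S. Bubeck, S. Ganguly. Entropic CLT and phase transition in high-dimensional Wishart matrices. *Int. Math. Res. Not.*, 2018.
20. M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.
21. M. Gavish, D. Donoho. Optimal shrinkage of singular values. *IEEE Trans. Inf. Theory*, 2017.
22. J. Bun, R. Allez, J.-P. Bouchaud, M. Potters. Rotational invariant estimator for general noisy matrices. *IEEE Trans. Inf. Theory*, 2016.
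23. E. Troiani, V. Erba, F. Krzakala, A. Maillard, L. Zdeborová. Optimal denoising of rotationally invariant rectangular matrices. arXiv:2203.07752.
24. A. Montanari, Y. Wu. Statistically optimal first order algorithms: a proof via orthogonalization. Preprint, 2022.
25. G. Li, Y. Wei. A non-asymptotic framework for approximate message passing in spiked models. arXiv:2208.03313.
26. J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.*, 2022.
27. C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. The reusable holdout: preserving validity in adaptive data analysis. *Science*, 2015.
28. E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.
29. C. Musco, C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. *NeurIPS*, 2015.
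30. E. Candès, C. Sing-Long, J. Trzasko. Unbiased risk estimates for singular value thresholding and spectral estimators. *IEEE Trans. Signal Process.*, 2013.
31. M.-F. Bru. Diffusions of perturbed principal component analysis. *J. Multivariate Anal.*, 1989; Wishart processes. *J. Theoret. Probab.*, 1991.
32. T. Brailovskaya, R. van Handel. Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.*, 2024.
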